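# Bandit Linear Optimization over Changing Sets Needs Nearly Quadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a fixed decision set in $\mathbb R^n$, the barrier method of Abernethy, Hazan and Rakhlin attains regret $\mathrm{poly}(n)\sqrt{T\log T}$ while carrying a single vector between rounds. We show that no algorithm can do the same when the set may change arbitrarily. For every $\varepsilon>0$, all large $T$, and $\mathrm{polylog}(T)\le n\le\sqrt T$, every randomized player with $n^2/\mathrm{polylog}(T)$ bits of memory has worst-case regret at least $T^{3/4-\varepsilon}$. The degree of the polylogarithm depends on $\varepsilon$. The bound holds for a fixed loss vector, Gaussian observation noise, and two actions per round, all chosen before the game. It is nearly tight in both regret and memory: with two actions, known algorithms attain $O(T^{3/4})$ with $O(n\log T)$ bits and $O(n\sqrt T\log T)$ with $O(n^2\log T)$ bits.

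## 1 Introduction

Experience helps a learner only to the extent that she can keep it. A courier who drives between the same two depots every day needs little more than one running score for each road. Her situation is different if some roads are closed each morning. She is then offered routes that she has never driven, and she must work out what her earlier trips imply about them. Can she still manage with one number per road, or must she also record which roads she has driven *together*?

The first situation is the bandit linear optimization problem. Abernethy, Hazan and Rakhlin [3] gave an efficient algorithm for it with regret $\mathrm{poly}(n)\sqrt{T\log T}$, even against adversarial losses. Their algorithm describes its uncertainty by an $n\times n$ matrix, yet it never has to remember this matrix. The matrix is the Hessian of a self-concordant barrier at the current point, and it can be recomputed from $n$ stored numbers.

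The second situation, in which the decision set changes, is known as the linear contextual bandit problem. Here too the regret can be made $\mathrm{poly}(n)\sqrt T$ up to logarithms, provided that the mean loss vector is fixed [1, 4, 7]. The algorithms that achieve this store the Gram matrix of past actions. Attempts to dispense with the matrix have required assumptions on the decision sets [10, 14]. Without such assumptions, the best rate known to us for a player who keeps only a vector is the $T^{3/4}$ obtained by Abe and Long [2] in 1999. In view of [3], one may hope that a suitable potential function would close this gap.

We prove that the gap cannot be closed by any method. If the dimension is between a polylogarithm of $T$ and $\sqrt T$, and the memory falls short of $n^2$ bits by a large enough polylogarithmic factor, then the exponent $3/4$ is optimal. This is also the exponent in *infinite* dimension. Thus a player who cannot store a matrix gains almost nothing, in the worst case, from the dimension being small. To our knowledge, this is the first lower bound for linear bandits in which a superlinear memory budget forces a worse exponent of $T$.

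## 2 Notation and Motivation

Norms are Euclidean, logarithms are natural, and $\log^{\pm}s=\max(\pm\log s,0)$. We write $[\mathbf x,\mathbf x']$ for a segment.

Before the game, the adversary fixes a vector $\mathbf f\in\mathbb R^n$ with $\|\mathbf f\|\le1$ and compact convex subsets $\mathcal K_1,\dots,\mathcal K_T$ of the unit ball. On round $t=1,\dots,T$:

- The player is shown $\mathcal K_t$ and picks $\mathbf y_t\in\mathcal K_t$.
- She observes $\ell_t=\mathbf f^{\mathsf T}\mathbf y_t+g_t$, where the $g_t$ are independent standard Gaussians.

Her regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\mathbf f^{\mathsf T}\mathbf y_t-\min_{\mathbf x\in\mathcal K_t}\mathbf f^{\mathsf T}\mathbf x\Big).$$

An *$M$-bit player* has a state in $\{0,1\}^M$. Her action is a measurable function of $t$, the state, $\mathcal K_t$, and an unlimited read-only random tape. Her next state is a measurable function of the same data and $\ell_t$. Time and space within a round are free.

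### 2.1 Algorithms That Keep a Matrix

The optimistic algorithm of Abbasi-Yadkori et al [1] stores $\sum_s\mathbf y_s\mathbf y_s^{\mathsf T}$ and $\sum_s\ell_s\mathbf y_s$, and has regret $O(n\sqrt T\log T)$. With two actions per round, the methods of Auer [4] and Chu et al [7] improve this to $\sqrt{nT}$ up to logarithms. Kuzborskij et al [14] replace the matrix by a sketch, at a price that depends on the discarded part of its spectrum.

### 2.2 Algorithms That Keep a Vector

Abe and Long [2] estimate $\mathbf f$ by gradient descent and explore each action with probability inversely related to its estimated gap. Foster and Rakhlin [12] turned this into a general reduction to online regression. With gradient descent and two actions the regret is $O(T^{3/4})$ in every dimension. Faster rates are known when the actions are drawn from a sufficiently diverse distribution [10].

Abe and Long also showed that $T^{3/4}$ is optimal when the dimension is unrestricted. The reason is worth recalling. A unit vector can have inner product $\pm\gamma$, with independent signs, with each of $\gamma^{-2}$ orthonormal vectors. Each sign takes about $\gamma^{-2}$ rounds to learn. The player therefore loses about $\gamma$ per round for $T=\gamma^{-4}$ rounds.

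This argument needs $n\approx\sqrt T$. Our task is to produce, in a far smaller dimension, nearly $\gamma^{-2}$ vectors whose signs are just as hard to predict for a player with limited memory.

### 2.3 The Cost of Forgetting

Raz [20] proved that learning parities needs quadratic memory or exponentially many samples. Over the reals, gradient descent rules out so large a gap at moderate accuracy. Sharan et al [21] showed that regression to accuracy $\gamma$ with subquadratic memory needs $\Omega(n\log\log(1/\gamma))$ samples. Dagan et al [9] proved quadratic space bounds for one-pass linear prediction. Memory–query trade-offs for convex optimization began with Marsden et al [15]; see [16, 22] for recent progress. For unstructured experts and arms, see [6, 18].

The closest result is that of Blanchard [5]. Using a recursive construction, he showed that feasibility problems need nearly $\gamma^{-2}$ separation queries when the memory is nearly linear. We share his plan of multiplying a gain over many scales. His oracle, however, reacts to the points proposed by the algorithm. A bandit player never has to disclose an estimate of $\mathbf f$, and our adversary does not react to her at all.

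## 3 Main Result

We state the lower bound, the upper bounds that it nearly matches, and the adversary. Sections 4 and 5 contain the tools. Section 6 explains the argument informally, and Section 7 applies the theorem to routing. The full proof is in Section 8, and Section 9 treats the upper bounds.

**Theorem 3.1.** *Let $0<\varepsilon<1/4$ and $\alpha=10+18/\varepsilon$. Suppose that $T$ is sufficiently large in terms of $\varepsilon$, and that*
$$\log^\alpha T\le n\le\sqrt T,\qquad M\le\frac{n^2}{\log^\alpha T}.$$
*For every $M$-bit player there are vectors $\mathbf f,\mathbf x_1,\dots,\mathbf x_T$ in the unit ball of $\mathbb R^n$ such that, with $\mathcal K_t=[-\mathbf x_t,\mathbf x_t]$,*
$$R_T\ge T^{3/4-\varepsilon}.$$

A player who uses only the endpoints is a special case, so the theorem covers the two-action problem. Taking $n$ to be a large power of $\log T$ shows that, for any constant $c>0$, no algorithm with $n^{2-c}\,\mathrm{polylog}(T)$ bits has regret $\mathrm{poly}(n)\,T^{3/4-c}$ for all $n$ and $T$. Our decision sets are not independent across rounds, and we claim nothing about the i.i.d. case.

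The next statement is the finite-precision form of results in [1, 2, 12].

**Proposition 3.2.** *Let $2\le n\le T$ and let every $\mathcal K_t$ be a segment. There is an $O(n\log T)$-bit player with $R_T\le6T^{3/4}$, and an $O(n^2\log T)$-bit player with $R_T=O(n\sqrt T\log T)$.*

The adversary has four positive integer parameters: a depth $P$, a branching factor $N\ge2$, a block size $r$, and a repetition count $B$. They satisfy $(P+1)r<n$ and $rN^PB\le T$. Put
$$\kappa=\frac1{400P^2},\qquad\sigma=\frac{\kappa}{\sqrt N},\qquad\delta=\frac{(e^{-20}\sigma)^P}4,\qquad\gamma=\frac\delta{16\sqrt n}.\tag{1}$$

---

**Algorithm 1** The Adversary

1. Draw $\boldsymbol\theta_{\rm root}\sim\mathcal N(0,I_{(P+1)r})$ and set $A_{\rm root}=I$.
2. Set $\mathbf f=\big(\boldsymbol\theta_{\rm root}/(4\sqrt n),\ 1/2\big)$.
3. Call Visit(root). Offer $\{0\}$ on any remaining rounds.

*Visit($\nu$), for a node of depth $p<P$:*

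- Let $d=(P-p)r$. Draw $S_0\in\mathbb R^{d\times r}$ with independent $\mathcal N(0,\kappa/r)$ entries.
- For $j=1,\dots,N$:
  - Draw $G_j$ with independent $\mathcal N(0,\sigma^2/r)$ entries, and set $S_j=S_{j-1}+G_j$.
  - Set $A_{\nu j}=[\,I_d\ \ S_j\,]A_\nu$ and $\boldsymbol\theta_{\nu j}=[\,I_d\ \ S_j\,]\boldsymbol\theta_\nu$. Call Visit($\nu j$).

*Visit($\nu$), for a leaf (depth $P$):*

- Draw $\boldsymbol\zeta$ uniformly from $\{\pm1\}^r$ and set $\mathbf o=\boldsymbol\theta_\nu-\delta\boldsymbol\zeta$.
- For $i=1,\dots,r$, offer $[-\mathbf x_{\nu,i},\mathbf x_{\nu,i}]$ for $B$ rounds, where
$$\mathbf x_{\nu,i}=\tfrac14\big(A_\nu^{\mathsf T}\mathbf e_i,\ -o_i/(2\sqrt n)\big).$$

---

The vectors $\mathbf f$ and $\mathbf x_{\nu,i}$ are padded with zeros to length $n$. We call $\boldsymbol\theta_\nu$ the *key* of the node $\nu$. Since $\boldsymbol\theta_\nu=A_\nu\boldsymbol\theta_{\rm root}$,
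$$\mathbf f^{\mathsf T}\mathbf x_{\nu,i}=\gamma\zeta_i.\tag{2}$$

## 4 Entropy and Hidden Vectors

We write $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. The *deficiency* of a random vector $\mathbf x\in\mathbb R^d$ given a random element $Z$ is
$$D(\mathbf x\mid Z)=\tfrac d2\log(2\pi e)-h(\mathbf x\mid Z).$$
We use the following standard facts [8].

**F1:** $D(\mathbf x\mid Z,W)=D(\mathbf x\mid Z)+I(\mathbf x;W\mid Z)$. Replacing $Z$ by a function of $Z$ and of independent randomness cannot increase the deficiency.

**F2:** $D(\mathbf x,\mathbf x'\mid Z)=D(\mathbf x\mid Z)+D(\mathbf x'\mid Z,\mathbf x)$.

**F3:** $h(\mathbf x\mid Z)\le-\mathbb E\log\phi_Z(\mathbf x)$ for any family of densities $\phi_Z$. Hence, if $\mathbf v$ and $s>0$ are functions of $Z$ with $\mathbb E|\log s|<\infty$ and $\mathbb E[\|\mathbf x-\mathbf v\|^2/s^2]\le d$, then $D(\mathbf x\mid Z)\ge-d\,\mathbb E\log s$. In particular, $D(\mathbf x\mid Z)\ge0$ when $\mathbb E\|\mathbf x\|^2\le d$.

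**F4:** A real random variable satisfies $h(x)\le\log(2e\,\mathbb E|x|)$.

**Definition 4.1.** *A random vector $\boldsymbol\theta$ is* $\Delta$-hidden from $Z$ at scale $\tau$ *if $\tau>0$ is a function of $Z$ and $\boldsymbol\theta=\mathbf v+\tau\boldsymbol\xi$, where $\mathbf v$ is a function of $Z$,*
$$\mathbb E\xi_i^2\le1\ \text{ for all }i,\qquad D(\boldsymbol\xi\mid Z)\le\Delta.$$

These conditions imply that the conditional law of $\boldsymbol\xi$ is close to a standard Gaussian:
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\boldsymbol\xi\mid Z)\,\big\|\,\mathcal N(0,I)\big)\le\Delta.\tag{3}$$

## 5 Recentering a Random Vector

An observer with partial knowledge of a vector $\mathbf b$ may have a posterior that favors certain directions. The next lemma says that we can tell her slightly more, and choose a new center, so that independent samples from her posterior become nearly orthogonal. It is in the spirit of the conditioning lemmas of Raghavendra and Tan [19] and Eldan [11]. We need control of a determinant, and we prove the required version in the Appendix.

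An *extension* of $F$ is a pair $F'=(F,W)$, where $W$ is a finite-dimensional random vector generated from $(F,\mathbf b)$ and fresh randomness.

**Lemma 5.1.** *Let $0<\eta\le1/10$, $\eta r\ge10$, and let $1\le k\le\eta r/4$ be an integer. Let $\mathbf b\in\mathbb R^r$ satisfy $\mathbb E\|\mathbf b\|^2\le r$ and $D(\mathbf b\mid F)\le r/10$. There are an extension $F'$ of $F$ and functions $\mathbf w\in\mathbb R^r$ and $s>0$ of $F'$ such that, with $\mathbf c=(\mathbf b-\mathbf w)/s$:*

*(a) $\mathbb E\|\mathbf c\|^2\le r$.*

*(b) $D(\mathbf b\mid F')\le D(\mathbf b\mid F)+\eta r$.*

*(c) $\mathbb E\log^-s\le1$ and $\mathbb E|\log s|\le2$.*

*(d) $I(\mathbf w,s;F)\le2r\log r$.*

*(e) If the columns of $C\in\mathbb R^{r\times k}$ are conditionally independent copies of $\mathbf c$ given $F'$, then*
$$\mathbb E\log\det\frac{C^{\mathsf T}C}r\ge-\frac{12k^2\log r}{\eta r}.$$

## 6 Sketch of Proof

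Consider one node. Subtract from its key the part that is already known, rescale, and split the remainder as $(\mathbf a,\mathbf b)$ with $\mathbf b\in\mathbb R^r$. During the visit to child $j$, we may as well give the player the matrix $S_j$ and the exact vector
$$\mathbf q_j=\mathbf a+S_j\mathbf b.$$
One such pair says little about $\mathbf b$, since $\mathbf a$ masks it. Two consecutive pairs determine $\mathbf b$, because $\mathbf q_j-\mathbf q_{j-1}=G_j\mathbf b$.

To use this equation, however, the player needs $G_j=S_j-S_{j-1}$. She could not store $S_{j-1}$, and the current position of a random walk says little about its last step. So $G_j\mathbf b$ looks to her like fresh noise. One hidden key thus yields $N$ hidden keys, each smaller by a factor of about $\sqrt N$. We repeat this along a tree, much as in the construction of pseudorandom functions [13]. The result is $N^P$ hidden keys of scale about $N^{-P/2}$, which is the relation between number and scale that Section 2.2 calls for.

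The delicate point is that the player does learn a little about $\mathbf b$. If $\mathbf w$ is her estimate, she can store $S_{j-1}\mathbf w$ and predict part of $G_j\mathbf b$. A direct bound would allow her knowledge to multiply at every step. We therefore give her this prediction for free and use Lemma 5.1 to recenter. There are then $k$ nearly orthogonal, equally plausible values of the residual. Her memory of $S_{j-1}$ must be shared among them, so only about $M/k$ bits concern the true one, as in the lower bound for random access codes [17]. Her knowledge then grows additively, both along the walk and down the tree.

## 7 Application to the online shortest path problem

We return to the courier. A directed graph has fixed, unknown, nonnegative edge lengths. On each round the player is told which edges are open, picks an open source–sink path, and observes its length plus standard Gaussian noise. Regret is measured against the shortest open path of each round.

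**Corollary 7.1.** *Let $\varepsilon,T,n,M$ be as in Theorem 3.1. There is an acyclic graph with $O(n\log T)$ edges on which every $M$-bit player has regret at least $T^{3/4-\varepsilon}/(4\sqrt n)-1$, for some lengths and some schedule of closures fixed in advance. All path lengths lie in $[0,1]$, and exactly two paths are open on each round.*

*Proof.* Let $Q=\lceil3\log_2T\rceil$. Join the source to the sink by a direct edge of length $1/2$ and by a chain. The chain has a link for each pair $(l,i)$ with $l\le n$ and $i\le Q$. Given $\mathbf f$, this link consists of two parallel edges, labeled $\pm$, of lengths $2^{-i}(|f_l|\pm f_l)/(2\sqrt n)$. The chain ends with one more edge, of length
$$\frac12-\frac{(1-2^{-Q})\sum_l|f_l|}{2\sqrt n}\ge0.$$

Given $[-\mathbf x,\mathbf x]$, expand $x_l=\sum_{i\ge1}2^{-i}\chi_{l,i}$ with $\chi_{l,i}=\pm1$. In link $(l,i)$, open only the edge labeled $\chi_{l,i}$. The chain then has length $\frac12+\mathbf f^{\mathsf T}\tilde{\mathbf x}/(2\sqrt n)$, where $\tilde{\mathbf x}$ is the expansion truncated to $Q$ digits.

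An $M$-bit routing player now defines an $M$-bit player for segments. If the routing player takes the chain, play $\mathbf x$ and report $\frac12+\ell_t/(2\sqrt n)$ plus Gaussian noise of variance $1-1/(4n)$. Otherwise play $-\mathbf x$ and report $\frac12$ plus standard Gaussian noise.

Without truncation, this simulation would be exact, and the routing regret would be $R_T/(4\sqrt n)$. Truncation changes each mean observation and each one-round regret by at most $T^{-3}$. It therefore changes the law of the game by at most $T^{-2}$ in total variation, and the expected regret by at most $1$. Apply Theorem 3.1. □

## 8 Proof of the regret bound

Put $\eta=1/(200PN)$. Until Section 8.4 we assume
$$M+3n\log n\le\frac{\eta^3r^2}{12P\log n},\qquad B\gamma^2\le\frac1{16}.\tag{4}$$
The first inequality gives $\eta^3r\ge36P\log^2n$. Hence the integer $k=\lfloor\eta^2r/(6P\log n)\rfloor$ is positive, and $\eta,r,k$ meet the conditions of Lemma 5.1. Moreover, for $d\le Pr$,
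$$\frac{M+3n\log n}k\le\eta r,\qquad\frac{6dk\log r}{\eta r}\le\eta r,\qquad\frac{2d\sigma^2}\kappa\le\eta r.\tag{5}$$

We fix the random tape, so that the player is deterministic. We extend her rules arbitrarily to segments that leave the unit ball.

### 8.1 The children of one node

**Lemma 8.1.** *Let $S_0,\dots,S_N\in\mathbb R^{d\times r}$ be a walk from Algorithm 1. Let $(\mathbf a,\mathbf b)\in\mathbb R^d\times\mathbb R^r$ have coordinates with second moments at most $1$, and let $D(\mathbf a,\mathbf b\mid Z)\le\Delta\le r/40$. Suppose that $(Z,\mathbf a,\mathbf b)$, the walk, and random elements $\omega_1,\dots,\omega_N$ are independent.*

*Put $\mathbf q_j=\mathbf a+S_j\mathbf b$. Let $m_0,\dots,m_N\in\{0,1\}^M$, where $m_0$ is a function of $Z$ and $m_j$ is a function of $(Z,m_{j-1},S_j,\mathbf q_j,\omega_j)$.*

*Then for each $1\le j\le N$ there is a random element $Z'$ such that:*

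- *$Z'$ is generated from $(Z,\mathbf a,\mathbf b,S_0,\dots,S_j,\omega_1,\dots,\omega_{j-1})$ and fresh randomness, and it determines $(Z,m_{j-1},S_j)$.*
- *$\mathbf q_j$ is $\big(\Delta+\frac r{40P}\big)$-hidden from $Z'$ at a scale $\sigma s$, where $\mathbb E\log^-s\le1$.*

*Proof.* Let $J_j=D(\mathbf b\mid Z,m_j,S_j,\mathbf q_j)$. Along with the lemma we prove by induction that
$$J_j\le\Delta+(N+4j)\eta r.\tag{6}$$
The right side is at most $\Delta+r/(40P)\le r/10$.

Given $S_0$, the map $(\mathbf a,\mathbf b)\mapsto(\mathbf q_0,\mathbf b)$ preserves volume. Also $\mathbb E\|\mathbf q_0\|^2\le d(1+\kappa)$. By F2 and F3,
$$J_0=D(\mathbf a,\mathbf b\mid Z)-D(\mathbf q_0\mid Z,S_0)\le\Delta+d\kappa/2\le\Delta+N\eta r.$$

Now let $j\ge1$, and abbreviate $X=S_{j-1}$, $G=G_j$, $X'=X+G$, $\mathbf q=\mathbf q_{j-1}$ and $m=m_{j-1}$. Apply Lemma 5.1 to $\mathbf b$ and $F=(Z,m,X,\mathbf q)$, obtaining $F',\mathbf w,s,\mathbf c$. The matrix $G$ is independent of $(F',\mathbf b)$. Define
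$$\mathbf u=\mathbf q-X\mathbf w,\qquad U=(Z,m,\mathbf w,s,\mathbf u),\qquad Z'=(U,X'),\qquad\boldsymbol\xi=G\mathbf c/\sigma.$$
Then $U$ is a function of $F'$, and
$$\mathbf q_j=(\mathbf u+X'\mathbf w)+\sigma s\,\boldsymbol\xi,\qquad\mathbb E\xi_i^2=\mathbb E\|\mathbf c\|^2/r\le1.\tag{7}$$

It suffices to prove
$$D(\boldsymbol\xi,\mathbf b\mid Z')\le J_{j-1}+4\eta r.\tag{8}$$
Indeed, the left side is $D(\boldsymbol\xi\mid Z')+D(\mathbf b\mid Z',\boldsymbol\xi)$, and both terms are nonnegative. The bound on the first term, together with (7), shows that $\mathbf q_j$ is hidden as claimed. The pair $(Z',\boldsymbol\xi)$ determines $(Z,m,S_j,\mathbf q_j)$. So by F1 the second term is at least $J_j$, which gives (6). We prove (8) in three steps.

*Step 1: $U$ says little about $X$.* Let $Y=(m,\mathbf w,s)$. The variables $Z$ and $X$ are independent, and $\mathbf u$ is a translate of $\mathbf q$ given $(X,Y)$. Hence
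$$\begin{aligned}I(X;U)&=I(X;Y\mid Z)+h(\mathbf u\mid Y,Z)-h(\mathbf q\mid X,Y,Z)\\&=I(X,\mathbf q;Y\mid Z)+h(\mathbf u\mid Y,Z)-h(\mathbf q\mid X,Z).\end{aligned}$$
The first term is at most $M+2r\log r$, by Lemma 5.1(d).

For the second term, note that $\mathbf u=\mathbf a+sX\mathbf c$ and that the Frobenius norm satisfies $\mathbb E\|X\|_F^2\le d$. By Cauchy–Schwarz,
$$\mathbb E\big[\|\mathbf u\|/\max(1,s)\big]\le\sqrt d+\sqrt{dr}\le2n.$$
Applying F4 to each coordinate and using Lemma 5.1(c) gives $h(\mathbf u\mid Y,Z)\le d\log(4en)+2d$.

For the third term, $h(\mathbf q\mid X,Z)\ge h(\mathbf a\mid\mathbf b,Z)\ge-\Delta$. Since $d+r\le n$ and $n\ge100$, we conclude that
$$I(X;U)\le M+3n\log n.\tag{9}$$

*Step 2: taking $k$ copies.* Draw $C=[\mathbf c_1,\dots,\mathbf c_k]$ as in Lemma 5.1(e), independently of $G$. The columns are conditionally independent given $(F',Z')$, and each $(F',Z',\mathbf c_i)$ has the law of $(F',Z',\mathbf c)$. Given $Z'$, the vectors $\mathbf b$ and $\mathbf c$ determine each other. Therefore
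$$I(F';C\mid Z')\le k\,I(F';\mathbf b\mid Z')=k\big(D(\mathbf b\mid F')-D(\mathbf b\mid Z')\big).$$
The equality uses F1 and the independence of $G$ from $(F',\mathbf b)$.

Since $U,X,X'$ is a Markov chain, $I(X;U\mid X')\le I(X;U)$. Also $X$ is a function of $F'$. The chain rule now gives
$$I(G;U,C\mid X')=I(X;U,C\mid X')\le I(X;U)+k\big(D(\mathbf b\mid F')-D(\mathbf b\mid Z')\big).\tag{10}$$

*Step 3: comparison with a Gaussian.* The entries of $X$ have variance $V/r$ for some $V\ge\kappa$. Put $\beta=\sigma^2/(V+\sigma^2)$, so that $\beta\le\sigma^2/\kappa\le1/2$. Given $X'$ alone, $G$ is Gaussian with mean $\beta X'$ and independent entries of variance $(1-\beta)\sigma^2/r$.

Let $\phi$ be the density of the image of this Gaussian law under multiplication on the right by $C/\sigma$. The matrix $C$ has rank $k$ almost surely, by Lemma 5.1(e). Let $\Pi$ be the orthogonal projection onto its column space, and put $\Xi=GC/\sigma$. Then
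$$-\log\phi(\Xi)=\frac{dk}2\log\big(2\pi(1-\beta)\big)+\frac d2\log\det\frac{C^{\mathsf T}C}r+\frac{r\,\|(G-\beta X')\Pi\|_F^2}{2(1-\beta)\sigma^2}.$$
We have $G-\beta X'=(1-\beta)G-\beta X$, where $G$ is centered and independent of $(X,C)$. So the last term has expectation at least $(1-\beta)dk/2$.

Relative entropy does not increase under the map $G\mapsto GC/\sigma$. Hence
$$-h(\Xi\mid Z',C)-\mathbb E\log\phi(\Xi)\le I(G;U,C\mid X').$$
Using $\beta-\log(1-\beta)\le4\beta$ and Lemma 5.1(e), we obtain
$$D(\Xi\mid Z',C)\le I(G;U,C\mid X')+2dk\beta+\frac{6dk^2\log r}{\eta r}.$$

By F1 and F2, applied column by column, the left side is at least $k\,D(\boldsymbol\xi\mid Z',\mathbf b)$. Divide by $k$ and substitute (9) and (10):
$$D(\boldsymbol\xi\mid Z',\mathbf b)+D(\mathbf b\mid Z')\le D(\mathbf b\mid F')+\frac{M+3n\log n}k+2d\beta+\frac{6dk\log r}{\eta r}.$$
By Lemma 5.1(b) and (5), the right side is at most $J_{j-1}+4\eta r$. This is (8). □

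### 8.2 From the root to a leaf

**Lemma 8.2.** *For every node $\nu$ of depth $p$ there is a random element $Z$ such that:*

- *$Z$ determines $A_\nu$ and the player's state at the start of Visit($\nu$).*
- *$(Z,\boldsymbol\theta_\nu)$ is independent of the matrices, signs and observation noise drawn during Visit($\nu$).*
- *$\boldsymbol\theta_\nu$ is $\frac{pr}{40P}$-hidden from $Z$ at a scale $\tau$ with $\mathbb E\log^-(\tau/\sigma^p)\le p$.*

*Proof.* At the root, take $Z$ constant and $\tau=1$. Suppose that the claim holds at an internal node $\nu$, and write $\boldsymbol\theta_\nu=\mathbf v+\tau(\mathbf a,\mathbf b)$. Then
$$\boldsymbol\theta_{\nu j}=[\,I\ \ S_j\,]\mathbf v+\tau\mathbf q_j.$$
Let $\omega_j$ consist of all draws made during Visit($\nu j$), including the noise. Let $m_j$ be the player's state after that visit, and let $m_0$ be her state at the start of Visit($\nu$).

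The sets offered during Visit($\nu j$) are functions of $(A_{\nu j},\boldsymbol\theta_{\nu j},\omega_j)$. By (2), so is the feedback for each possible action. Hence $m_j$ is a function of $(Z,m_{j-1},S_j,\mathbf q_j,\omega_j)$, and Lemma 8.1 applies.

The resulting $Z'$ determines $A_{\nu j}$ and $m_{j-1}$. The pair $(Z',\boldsymbol\theta_{\nu j})$ is independent of $\omega_j$. The key $\boldsymbol\theta_{\nu j}$ is $\frac{(p+1)r}{40P}$-hidden from $Z'$ at scale $\tau\sigma s$. The bound on the scale follows from $\log^-(xy)\le\log^-x+\log^-y$. □

### 8.3 Regret at a leaf

**Lemma 8.3.** *The expected regret over the $rB$ rounds of any leaf is at least $\gamma rB/2$.*

*Proof.* Take $Z$ from Lemma 8.2 and write $\boldsymbol\theta_\nu=\mathbf v+\tau\boldsymbol\xi$. The signs $\boldsymbol\zeta$ are independent of $(Z,\boldsymbol\xi)$. By Markov's inequality and (1), $\Pr(\tau<4\delta)\le1/20$.

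For any value $z$ of $Z$ we have $I(\boldsymbol\zeta;\mathbf o\mid Z=z)\le r\log2$. If $\tau\ge4\delta$ at $z$, then F3 with the standard Gaussian density gives
$$\begin{aligned}I(\boldsymbol\zeta;\mathbf o\mid Z=z)&=h\big(\boldsymbol\xi-\tfrac\delta\tau\boldsymbol\zeta\mid Z=z\big)-h(\boldsymbol\xi\mid Z=z)\\&\le\mathrm{KL}\big(\mathrm{Law}(\boldsymbol\xi\mid Z=z)\,\big\|\,\mathcal N(0,I)\big)+\frac r{32}.\end{aligned}$$

Let $\mathcal H$ consist of $Z$, $\mathbf o$, and the $rB$ observations made at the leaf. Given $Z$, $\mathbf o$, $\boldsymbol\zeta$ and the earlier observations, each observation is Gaussian with variance $1$ and mean in $[-\gamma,\gamma]$. It therefore adds at most $\gamma^2/2$ to the information about $\boldsymbol\zeta$. By (3) and (4),
$$I(\boldsymbol\zeta;\mathcal H)\le r\Big(\frac1{40}+\frac1{32}+\frac{\log2}{20}+\frac1{32}\Big)\le\frac r8.$$

The signs are independent, so $\sum_iI(\zeta_i;\mathcal H)\le r/8$. The inequalities of Pinsker and Jensen yield
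$$\frac1r\sum_{i=1}^r\mathbb E\big|\mathbb E[\zeta_i\mid\mathcal H]\big|\le\frac1r\sum_{i=1}^r\sqrt{2I(\zeta_i;\mathcal H)}\le\frac12.$$
An action at this leaf has the form $\lambda\mathbf x_{\nu,i}$, where $\lambda\in[-1,1]$ is determined by $\mathcal H$. By (2), its regret is $\gamma(1+\lambda\zeta_i)$. Summing over the rounds proves the lemma. □

### 8.4 Proof of Theorem 3.1

Put $L=\log T$ and $N=\lceil L^{6/\varepsilon}\rceil$. Let $P$ be the least positive integer with $nN^P\ge\sqrt T$. Set
$$r=\Big\lfloor\frac{n-1}{P+1}\Big\rfloor,\qquad H=rN^P,\qquad B=\lfloor T/H\rfloor.$$
All estimates below hold for $T$ large in terms of $\varepsilon$. Since $n\le\sqrt T$, the choice of $P$ gives $nN^P\le N\sqrt T\le T$. It follows that $P\le L$, $r\ge n/(4P)$, and $T/2\le HB\le T$.

*The conditions (4).* By the assumptions on $n$ and $M$,
$$M+3n\log n\le\frac{(1+3L)n^2}{L^\alpha}\le\frac{n^2}{L^{8+18/\varepsilon}}\le\frac{n^2}{192\cdot200^3N^3L^7}\le\frac{\eta^3r^2}{12P\log n}.$$
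Also $B\le n^2N^{2P}/H\le4PnN^P$, whereas $1/(16\gamma^2)\ge256\,nN^P/\kappa^2$. So both conditions hold.

*The norm constraints.* We use the bound $\Pr(\chi_q^2>4q)\le e^{-q/2}$. The vector $A_\nu^{\mathsf T}\mathbf e_i$ arises from $\mathbf e_i$ by $P$ maps of the form $\mathbf z\mapsto(\mathbf z,S^{\mathsf T}\mathbf z)$. In each map, $S$ is independent of $\mathbf z$ and has entries of variance at most $2\kappa/r$. Except with probability $e^{-r/2}$, such a map multiplies the squared norm by at most $1+8\kappa$.

Thus, outside an event of probability at most $(HP+1)e^{-r/2}\le1/8$, we have $\|\boldsymbol\theta_{\rm root}\|\le2\sqrt n$ and $\|A_\nu^{\mathsf T}\mathbf e_i\|\le2$ for all leaves $\nu$ and all $i$. Then $|o_i|\le5\sqrt n$, so $\mathbf f$ and all the $\mathbf x_{\nu,i}$ lie in the unit ball. Call such an instance *legal*.

*The regret.* By Lemma 8.3, the expected regret is at least $\gamma HB/2$ for every tape, and hence for a random tape. No round has regret above $2\gamma$, so illegal instances contribute at most $\gamma HB/4$. The instance is drawn independently of the tape and the noise. Therefore some legal instance has
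$$R_T\ge\frac{\gamma T}8=\frac{T\,(e^{-20}\kappa)^P}{512\sqrt{nN^P}}\ge\frac{T^{3/4}\,(e^{-20}\kappa)^P}{512\sqrt N}.$$

Finally, $e^{20}/\kappa\le L^3\le N^{\varepsilon/2}$ and $N^P\le T$, so $(e^{-20}\kappa)^P\ge T^{-\varepsilon/2}$. Since $512\sqrt N\le T^{\varepsilon/2}$, the theorem follows. □

## 9 Implementation of the Upper Bounds

We prove Proposition 3.2. The algorithms are known, and we check that they fit our memory model.

*One vector* [2, 12]. Keep an estimate $\hat{\mathbf f}$, initially $0$, and put $\mu=T^{1/4}$. Label the endpoints $\mathbf x,\mathbf x'$ so that $\Gamma=\hat{\mathbf f}^{\mathsf T}(\mathbf x'-\mathbf x)\ge0$. Play $\mathbf x'$ with probability $\pi=1/(2+\mu\Gamma)$, and play $\mathbf x$ otherwise. Then subtract $T^{-1/2}(\hat{\mathbf f}^{\mathsf T}\mathbf y_t-\ell_t)\mathbf y_t$ from $\hat{\mathbf f}$, project onto the unit ball, and round each coordinate toward zero to a multiple of $T^{-2}$. The state has $O(n\log T)$ bits.

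Let $e$ and $e'$ be the prediction errors at the two endpoints, and let $E_t=(1-\pi)e^2+\pi e'^2$. By the AM–GM inequality,
$$|e|+|e'|\le\frac1{\mu(1-\pi)}+\frac1{\mu\pi}+\frac{\mu E_t}4\le\Gamma+\frac4\mu+\frac{\mu E_t}4.$$
The conditional expected regret of the round is at most $\pi(\Gamma+|e|+|e'|)$ if $\mathbf x$ is optimal, and at most $|e|+|e'|-\Gamma$ otherwise. Both quantities are at most $4/\mu+\mu E_t/4$.

In one round, $\mathbb E\|\hat{\mathbf f}-\mathbf f\|^2$ changes by at most $-2T^{-1/2}\,\mathbb EE_t+5/T+4/T$, where the last term is due to rounding. Hence $\sum_t\mathbb EE_t\le5\sqrt T$, and $R_T\le6T^{3/4}$.

*One matrix.* For actions and $\mathbf f$ in the unit ball and conditionally $O(1)$-subgaussian noise, the algorithm of [1] has regret $O(n\sqrt T\log T)$ with probability at least $1-1/T$. Run it on the two endpoints, with coordinates rounded toward zero to multiples of $T^{-3}$, and play the corresponding true endpoint. This changes the law of the observations by at most $1/T$ in total variation, and the expected regret by $O(1)$.

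Round each observation at random, without bias, to a neighboring integer. The noise remains centered and $O(1)$-subgaussian. The two sums in Section 2.1 can now be stored exactly in $O(n^2\log T)$ bits, unless some observation exceeds $T$ in absolute value. That event has probability $O(1/T)$, and the player may then act arbitrarily. □

## A Proofs

*Proof of Lemma 5.1.* Put $J=D(\mathbf b\mid F)$, and note that $r\ge100$. A *centering* is a triple $(F',\mathbf w,s)$, where $F'$ extends $F$ and $\mathbf w,s$ are functions of $F'$, such that (a) holds, $D(\mathbf b\mid F')<\infty$, and $\mathbb E|\log s|<\infty$. Its *cost* is
$$\Phi=D(\mathbf b\mid F')+\eta r\,\mathbb E\log s.$$
By F3,
$$\Phi\ge(1-\eta)D(\mathbf b\mid F')\ge0.\tag{11}$$

The trivial centering $(F,0,1)$ has cost $J$. Choose a centering $(F_0,\mathbf w_0,s_0)$ whose cost is at most $J$ and within $1$ of the infimum. We blur it slightly. Let $u$ be uniform on $[1/r,2/r]$ and let $\mathbf g\sim\mathcal N(0,I_r)$, both fresh, and set
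$$s=s_0e^u,\qquad\mathbf w=\mathbf w_0+s\mathbf g/\sqrt r,\qquad F'=(F_0,u,\mathbf g).$$
Then $\mathbb E\|\mathbf c\|^2\le e^{-2/r}r+1\le r$, which proves (a). The cost has grown by at most $2\eta\le1$. So it is at most $J+1$ and within $2$ of the infimum.

*Part (b).* By (11), $D(\mathbf b\mid F')\le(J+1)/(1-\eta)\le J+\eta r$. In particular, $D(\mathbf b\mid F')\le r/5$.

*Part (c).* Apply F3 with the density of $\mathcal N(\mathbf w,s^2I)$ when $s<1$ and that of $\mathcal N(0,I)$ otherwise. This gives
$$D(\mathbf b\mid F')\ge r\,\mathbb E\log^-s-r/2,$$
so $\mathbb E\log^-s\le7/10$. Since $D(\mathbf b\mid F')\ge J$ and $\Phi\le J+1$, we also have $\mathbb E\log s\le1/(\eta r)\le1/10$. Hence $\mathbb E|\log s|\le2$.

*Part (d).* By F4,
$$I(s;F_0)=h(\log s)-h(u)\le\log(4er).$$
Since $\mathbf w=\mathbf b-s\mathbf c$, F3 applies to $\mathbf w$ with center $0$ and scale $2\max(1,s)$. Given $(F_0,s)$, the vector $\mathbf w$ is Gaussian with covariance $s^2I/r$. Therefore
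$$I(\mathbf w;F_0\mid s)\le\tfrac r2\log(4r)+r\,\mathbb E\log^-s.$$
The two bounds add up to at most $2r\log r$.

*Part (e).* Fix $0\le i<k$. Draw copies $\mathbf c_1,\dots,\mathbf c_i$ of $\mathbf c$, conditionally independent of each other and of $\mathbf c$ given $F'$. They have conditional densities, so their span has dimension $i$ almost surely. Let $\Pi$ be the orthogonal projection onto this span. For $0<\rho_0\le1$, define
$$\rho=\max\big(\|\mathbf c-\Pi\mathbf c\|/\sqrt r,\ \rho_0\big),\qquad x=-\mathbb E\log\rho.$$
We have $\mathbb E\log^+\rho\le\mathbb E\rho^2/(2e)\le1/e$, so $\mathbb E|\log\rho|\le x+1$.

We show that a large $x$ would yield a much cheaper centering. With fresh $u'$ uniform on $[0,1/r]$ and fresh $\mathbf g'\sim\mathcal N(0,I_r)$, set
$$\bar\rho=\rho e^{u'},\qquad\mathbf z=\Pi(\mathbf c+\bar\rho\,\mathbf g'),\qquad\mathbf w''=\mathbf w+s\mathbf z,\qquad s''=s\bar\rho\sqrt{1+k/r}.$$
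Let $F''=(F',\mathbf c_1,\dots,\mathbf c_i,\bar\rho,\mathbf z)$. Since $\mathbb E[\|\mathbf c-\mathbf z\|^2/\bar\rho^2]\le r+k$, the triple $(F'',\mathbf w'',s'')$ satisfies (a). Revealed in order, the new variables increase the deficiency of $\mathbf b$ as follows.

- The copies add nothing.
- By F4, $\bar\rho$ adds at most $h(\log\bar\rho)-h(u')\le\log\big(2er(x+2)\big)\le\log(2er)+x+1$.
- The vector $\mathbf z$ adds at most $\frac k2\log(r+1)+k(x+1)$. To see this, write it in an orthonormal basis of the span and apply F3 with scale $\sqrt{r+1}\max(1,\bar\rho)$. Then subtract the conditional entropy of its Gaussian noise, and use $\mathbb E\log^-\bar\rho\le x+1$.

So the new triple is a centering, and its cost is at least $\Phi-2$. This means that
$$-2\le\log(2er)+\frac k2\log(r+1)+(k+1)(x+1)+\eta r\Big(-x+\frac1r+\frac k{2r}\Big).$$
Since $r\ge100$ and $\eta\le1/10$, it follows that $(\eta r-k-1)\,x\le3k\log r$. As $k+1\le\eta r/2$,
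$$x\le\frac{6k\log r}{\eta r}.$$

Let $\rho_0\to0$. By monotone convergence,
$$\mathbb E\log\frac{\mathrm{dist}^2\big(\mathbf c_{i+1},\,\mathrm{span}(\mathbf c_1,\dots,\mathbf c_i)\big)}r\ge-\frac{12k\log r}{\eta r}.$$
The determinant of $C^{\mathsf T}C$ is the product of these squared distances over $i=0,\dots,k-1$. Summing proves (e). □
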